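# The price of a shared index in evaluating transplant benefits by mean residual life

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Ma, Lin and Li propose to rank kidney transplant candidates by their gain in mean residual life, assuming that the same covariate indices govern survival with and without a transplant. We determine how much a ranking based on shared indices can lose when each group has indices of its own. Performance is the life expectancy gained over a lottery when a fraction $q$ of patients can be transplanted. Suppose that each group has one index, the links are nondecreasing, and the two indices are exchangeable, as they can be taken to be for elliptical covariates. Then one of three explicit indices secures the fraction $2q_*/(1+2q_*)$ of the optimal gain, where $q_*=\min(q,1-q)$, and no choice of a single index can guarantee more. For normal covariates, $d$ indices per group and arbitrary links in $[0,\tau]$, an optimal gain of $\gamma\tau$ can shrink to order $\gamma\tau/\log(1/\gamma)$ under the best $d$ shared indices, and no further, for fixed $d$ and $q$. One additional index removes the logarithm. We also give an example in which the index fitted by likelihood gains nothing, although another single index is optimal at $q=1/2$. All results are at the population level.

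**Keywords:** Mean residual life, kidney transplant, index model, sharp approximation bound.

## 1. Introduction

Many more patients need a kidney than can receive one. Zhao, Ma, Lin and Li (2023) studied 43,140 patients waitlisted in the United States in 2011, of whom 22,183 were transplanted during follow-up. With organs for about half of the candidates, the order of priority matters. A natural principle is to favor those whose life expectancy a transplant would raise the most.

Zhao et al. (2023) measure this benefit by the difference between two mean residual life functions, with and without a transplant. Both depend on the covariates $X$ through the same indices $\beta^{\rm T}X$, with unspecified links. They construct an efficient estimator of $\beta$ and select a single index for the registry data. Their discussion raises the alternative of separate indices for the two groups, and retains the shared ones. Separate survival models underlie other benefit scores, such as that of Wolfe et al. (2008). A single score is attractive for policy, but an index that describes two similar functions well may describe their difference badly. We ask how much of the achievable benefit a shared index retains when the assumption of sharing fails.

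Index models for treatment selection have a considerable literature. For example, Song et al. (2017) and Liang and Yu (2022) placed an index structure on the treatment contrast; Luo, Zhu and Ghosh (2017) used dimension reduction to estimate causal effects; Park et al. (2020) combined a shared index with treatment-specific links; and Park et al. (2021) constrained that model so that the index targets the interaction. The distinction between predicting risk and predicting benefit is well recognized (Kent, Steyerberg and van Klaveren, 2018), and Zilberstein, Anagnostides and Sandholm (2026) showed that high concordance does not ensure good organ allocation. Kitagawa and Tetenov (2018) bounded regret relative to the best rule in a restricted class. Closest in mathematical spirit is Donoho and Johnstone (1989), on mean square approximation by functions of linear indices under a normal law. To our knowledge, however, no sharp bound is available for the allocation value lost by sharing indices.

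We provide two such bounds. For one index per group, nondecreasing links and exchangeable indices, we find the exact worst-case fraction at every level of organ supply. It equals one half when half of the patients can be transplanted. For normal covariates, any fixed number of indices and arbitrary bounded links, the worst-case loss is exactly logarithmic. These guarantees require an index chosen for allocation: we show that the index targeted by the shared-index likelihood can do no better than a lottery.

Section 2 sets up the problem, Section 3 states the bounds, and Section 4 gives two examples. Section 5 relates the results to the registry analysis, and Section 6 lists open questions. Proofs are in the Supplement.

## 2. Mean residual life regression with group-specific indices

Let $X\in\mathbb R^p$ be the covariates and $W$ the time from waitlisting to transplantation. We allow the mean residual life at time $t$ to be
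$$
m_T(t-W,\beta_T^{\rm T}X,W)\,I(W\le t)+m_N(t,\beta_N^{\rm T}X)\,I(W>t),\tag{1}
$$
with $\beta_T,\beta_N\in\mathbb R^{p\times d}$. The model of Zhao et al. (2023) is the case $\beta_T=\beta_N$. Fix $t$ and a transplant time $w\le t$. Their measure of benefit becomes
$$
b=b(X)=f(V_T)-g(V_N),\qquad V_T=\beta_T^{\rm T}X,\quad V_N=\beta_N^{\rm T}X,\tag{2}
$$
with links $f=m_T(t-w,\cdot,w)$ and $g=m_N(t,\cdot)$. Expectations refer to the pool of patients being ranked. We write $\|Y\|_1=E|Y|$ and assume that both terms of (2) are integrable.

A *rule* with supply $q\in(0,1)$ is a measurable transplant probability $\delta(X)\in[0,1]$ with $E\delta=q$. Its *gain* over a lottery with the same supply is
$$
G(\delta)=E\{b(\delta-q)\}.
$$
This is the quantity plotted in a Qini curve (see Yadlowsky et al., 2025). Let $G^*(q)$ be its supremum over all rules, and $G(q;\beta)$ its supremum over rules that depend on $X$ only through $\beta^{\rm T}X$. The best gain available from $k$ shared indices is
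$$
G_k(q)=\sup_{\beta\in\mathbb R^{p\times k}}G(q;\beta).
$$
Any fitted model with $k$ shared indices leads to a rule of this kind. Thus $G_k(q)$ bounds its performance, whatever the estimator, the links or the sample size.

Put $q_*=\min(q,1-q)$ and $B=E(b\mid\beta^{\rm T}X)-Eb$. Then
$$
\tfrac12q_*\|B\|_1\le G(q;\beta)\le\tfrac12\|B\|_1.\tag{3}
$$
The upper bound holds because $G(\delta)=E(B\delta)\le EB_+$. The lower bound is the gain of the rule $q+q_*\{I(B>0)-{\rm pr}(B>0)\}$. Taking $\beta=I_p$ gives the same bounds for $G^*(q)$.

We use three further facts.

* Replacing $b$ by $\tilde b$ changes every gain by at most $\|b-\tilde b\|_1$.
* Appending covariates independent of $X$ changes neither $G^*$ nor $G_k$, because a rule can be averaged over them. An example in one dimension therefore gives examples in all higher dimensions.
* A common increasing affine map of $f$ and $g$ multiplies all gains by one constant. Up to such a map, any bounded links arise in (1) at $t=w=0$, for instance from beta-distributed lifetimes with those means.

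## 3. Sharp guarantees for shared indices

We consider the following conditions.

* **C1** (*monotone links*) $d=1$, and $f$ and $g$ are nondecreasing.
* **C2** (*symmetry*) $(V_T,V_N)$ and $(V_N,V_T)$ have the same distribution.
* **C3** (*normal covariates*) $X$ has a nonsingular normal distribution, and $\beta_T$ and $\beta_N$ have rank $d$.
* **C4** (*bounded residual life*) $f$ and $g$ take values in $[0,\tau]$.

The location, scale and sign of an index can be absorbed into its link. Condition C1 therefore covers a separate Cox, accelerated failure time, or proportional or additive mean residual life model in each group. Condition C2 holds for every elliptical $X$ once the two indices are centered and given equal scale. Condition C4 follows from the complete follow-up assumption of Zhao et al. (2023). No smoothness is assumed.

**Theorem 1.** *Under C1 and C2, for every $q\in(0,1)$,*
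$$
G^*(q)\le\frac{G(q;\beta_T-\beta_N)}{2q_*}+\frac{G(q;\beta_T)+G(q;\beta_N)}2.\tag{4}
$$
*Consequently, one of the three vectors $\beta\in\{\beta_T,\beta_N,\beta_T-\beta_N\}$ satisfies*
$$
G(q;\beta)\ge\frac{2q_*}{1+2q_*}\,G^*(q).
$$

The rules in the proof are explicit. Two of them rank patients by $(f-g)(V_T)$ and by $(f-g)(V_N)$. The third favors patients with $V_T>V_N$. The next theorem shows that searching over all indices and all links does not improve the guarantee.

**Theorem 2.** *Let $p\ge2$ and $q\in(0,1)$. Over all models satisfying C1 and C2 with $G^*(q)>0$,*
$$
\inf\frac{G_1(q)}{G^*(q)}=\frac{2q_*}{1+2q_*}.
$$
*If $X$ is also required to be standard normal, the infimum is at most $1/(1+e^{z_q^2/2})$, where $z_q$ is the standard normal $q$-quantile. It therefore equals $1/2$ at $q=1/2$. Both statements remain true for bounded, smooth, strictly increasing links.*

Without monotonicity no fixed fraction can be guaranteed. For normal covariates the loss is nevertheless only logarithmic, whatever the angles between the two index spaces.

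**Theorem 3.** *There are a constant $c_d>0$, depending only on $d$, and an absolute constant $C$ such that the following hold for every $q\in(0,1)$.*

*(i) Under C3 and C4, if $G^*(q)>0$, then*
$$
G_d(q)\ge\frac{c_d\,q_*\,G^*(q)}{\log\{e\tau/G^*(q)\}}.
$$

*(ii) For every $p\ge d+1$ and $\theta\in(0,1/2]$, there is a model satisfying C3 and C4 with*
$$
G^*(q)\ge\frac{q_*\tau\theta}{C},\qquad G_d(q)\le\frac{C\tau\theta}{\log(1/\theta)}.
$$
*When $d=1$, its two links are equal, smooth and unimodal.*

*(iii) Under C3 alone, $G_{d+1}(q)\ge q_*G^*(q)/(d+7)$.*

Fix $q$, $d$ and $p>d$. By (i) and (ii), the smallest $G_d(q)$ among models satisfying C3, C4 and $G^*(q)\ge\gamma\tau$ has exact order $\gamma\tau/\log(1/\gamma)$ as $\gamma\to0$. A single turning point in the links thus destroys the constant guarantee of Theorem 1, and rougher links cause no further loss in order. By (iii), $d+1$ indices restore a constant fraction, although representing $b$ exactly may require $2d$.

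## 4. Examples

Both studies below are exact calculations.

**Study 1: the index fitted by likelihood.** Let $X$ be standard normal with $p\ge2$, and let
$$
V_T=X_1\cos(\theta/2)+X_2\sin(\theta/2),\qquad V_N=X_1\cos(\theta/2)-X_2\sin(\theta/2).
$$
Independently of $X$, each patient is transplanted at time zero with probability $1/2$, and otherwise never. The lifetime is $T=\Phi(V_T+\sigma\epsilon)$ with a transplant and $T=\Phi(V_N+\sigma\epsilon)$ without one. Here $\Phi$ is the standard normal distribution function and $\epsilon$ is an independent standard normal variable. There is no censoring, and we take $t=w=0$. Then $f(v)=g(v)=\Phi(v/\sqrt{1+\sigma^2})$, so C1–C4 all hold.

**Theorem 4.** *In Study 1, let $0<\theta<\pi/2$ and $(1+2\sigma^2)\cos\theta\ge1$. Then $\beta^\circ=(1,0,\dots,0)^{\rm T}$ is, up to scale, the unique maximizer of the expected shared-index log-likelihood after profiling out the two hazard functions. It also solves the population efficient estimating equation of Zhao et al. (2023). Yet $G(q;\beta^\circ)=0$ for every $q$, whereas*
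$$
G(\tfrac12;\beta_T-\beta_N)=G^*(\tfrac12)=\frac1\pi\arcsin\frac{\sin(\theta/2)}{\sqrt{2+\sigma^2}}.
$$

For $\theta=\pi/3$ and $\sigma=1$, the optimal gain is $0.093$ per candidate, or $0.186$ per kidney, against a mean lifetime of $0.5$. The fitted shared-index model reports the same benefit for every patient.

**Study 2: asymmetric covariates.** Let $V$ and $U$ be independent and uniform on $[1,2]$ and $[-1,1]$. For $0<\eta<1$, put $X=(V_T,V_N)=(V,V^2-\eta U)$. Take $f(v)=v^2$ and $g(v)=v$ on the respective supports. Conditions C1 and C4 hold, with $\tau=5$.

**Proposition 1.** *In Study 2, $G^*(q)=\eta q(1-q)$ and $G_1(q)\le C\eta^{3/2}$ for an absolute constant $C$.*

Hence C2 cannot be dropped from Theorem 1, and C3 cannot be dropped from Theorem 3(i).

## 5. Implications for the kidney transplant analysis

The transplanted fraction in the cohort of Zhao et al. (2023) is $q=0.514$. At this supply, Theorems 1 and 2 give a worst-case fraction of $0.493$ under C1 and C2. The fraction falls to $1/3$ at $q=0.25$ and to $1/6$ at $q=0.1$, so the guarantee weakens as organs become scarcer. These are worst-case values and not estimates for the registry, whose covariates are partly discrete and need not satisfy C2.

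If a single score is required, Theorem 1 suggests fitting each group separately and choosing the best of the three rules. Suppose that the fitted benefit $\hat b$ has the form (2) and satisfies C1 and C2. Applying the theorem to $\hat b$ shows that the selected rule has true gain at least
$$
\frac{2q_*}{1+2q_*}\,G^*(q)-2\|\hat b-b\|_1.
$$
By Theorem 4, the shared-index likelihood fit has no comparable guarantee, even with unlimited data.

## 6. Discussion

We have found the worst-case price of sharing indices exactly for monotone links with exchangeable indices, and up to constants for bounded links with normal covariates. These results do not conflict with the efficiency theory of Zhao et al. (2023), which assumes $\beta_T=\beta_N$. As in their work, $b$ is a causal benefit only in the absence of unmeasured confounding.

Two questions remain open. For normal covariates, monotone links and $q\ne1/2$, we have only located the exact constant between $2q_*/(1+2q_*)$ and $1/(1+e^{z_q^2/2})$. We also do not know the best dependence on $d$ in Theorem 3.

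## References

Donoho, D. L. and Johnstone, I. M. (1989). Projection-based approximation and a duality with kernel methods. *Ann. Statist.* **17** 58–106.

Kent, D. M., Steyerberg, E. and van Klaveren, D. (2018). Personalized evidence based medicine: Predictive approaches to heterogeneous treatment effects. *BMJ* **363** k4245.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* **86** 591–616.

Liang, M. and Yu, M. (2022). A semiparametric approach to model effect modification. *J. Amer. Statist. Assoc.* **117** 752–764.

Luo, W., Zhu, Y. and Ghosh, D. (2017). On estimating regression-based causal effects using sufficient dimension reduction. *Biometrika* **104** 51–65.

Park, H., Petkova, E., Tarpey, T. and Ogden, R. T. (2020). A single-index model with multiple-links. *J. Statist. Plann. Inference* **205** 115–128.

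Park, H., Petkova, E., Tarpey, T. and Ogden, R. T. (2021). A constrained single-index regression for estimating interactions between a treatment and covariates. *Biometrics* **77** 506–518.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Lecture Notes in Math. **1206** 167–241. Springer.

Song, R., Luo, S., Zeng, D., Zhang, H. H., Lu, W. and Li, Z. (2017). Semiparametric single-index model for estimating optimal individualized treatment strategy. *Electron. J. Stat.* **11** 364–384.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton Univ. Press.

Wolfe, R. A., McCullough, K. P., Schaubel, D. E. et al. (2008). Calculating life years from transplant (LYFT): Methods for kidney and kidney-pancreas candidates. *Am. J. Transplant.* **8** 997–1011.

Yadlowsky, S., Fleming, S., Shah, N., Brunskill, E. and Wager, S. (2025). Evaluating treatment prioritization rules via rank-weighted average treatment effects. *J. Amer. Statist. Assoc.* **120** 38–51.

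Zhao, G., Ma, Y., Lin, H. and Li, Y. (2023). Evaluation of transplant benefits with the U.S. Scientific Registry of Transplant Recipients by semiparametric regression of mean residual life. arXiv:2310.10048.

Zilberstein, I., Anagnostides, I. and Sandholm, T. (2026). Aligning data-driven predictors with allocation: A decision-focused approach to survival analysis. arXiv:2606.02671.

---

# Supplement

Section S1 gives two lemmas, Section S2 proves Theorems 1–4, and Section S3 proves Proposition 1. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## S1. Two preparatory lemmas

### S1.1. Oscillation along a discarded direction

Let $X$ have a density $p_X$. For a unit vector $\nu$, let $\Pi_\nu$ be the projection onto $\nu^\perp$. For integrable $r=r(X)$, define
$$
\|r\|_\nu=\|E(r\mid\Pi_\nu X)\|_1=\int_{\nu^\perp}\Big|\int_{\mathbb R}(rp_X)(x+y\nu)\,dy\Big|\,dx.
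$$

**Lemma 1.** *Fix $r$ and $\eta>0$.*

*(a) The map $\nu\mapsto\|r\|_\nu$ is continuous.*

*(b) If $\chi$ is bounded and 1-periodic with mean zero, then $\sup_{|\nu_1|\ge\eta}\|r\chi(NX_1)\|_\nu\to0$ as $N\to\infty$.*

*(c) If $Z$ is a subvector of $X$ and $\nu_Z$ the matching subvector of $\nu$, then $\sup_{|\nu_Z|\ge\eta}\|r\cos(N|Z|^2)\|_\nu\to0$ as $N\to\infty$.*

*Proof.* Since $\|\cdot\|_\nu\le\|\cdot\|_1$, we may assume by approximation that $rp_X$ is smooth with compact support. Part (a) is then immediate. As a function of $y$, the oscillating factor in (b) has a primitive bounded by $\sup|\chi|/(N\eta)$. In (c), the phase is quadratic in $y$ with leading coefficient $N|\nu_Z|^2$. Because Fresnel integrals are bounded, this factor has a primitive bounded by $C/(\eta\sqrt N)$. Integration by parts in $y$ proves both claims. ∎

### S1.2. Recovering a difference from its projections

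Let $V_0,V_0',Y$ be independent standard normal variables, and put $V_a=V_0\cos a+V_0'\sin a$. For $|\rho|\le1$, define the Mehler operator
$$
P_\rho h(v)=Eh\big(\rho v+\sqrt{1-\rho^2}\,Y\big),\qquad Q_a=P_{\cos a}.
$$
These operators are contractions in $L^1$ and $L^\infty$ of the normal law, and $P_\rho P_{\rho'}=P_{\rho\rho'}$. In $L^2$, $P_\rho$ is diagonal in the Hermite basis, with eigenvalues $\rho^k$. Also $E\{h(V_a)\mid V_{a'}\}=Q_{a-a'}h(V_{a'})$.

In the next lemma, $h$ may also depend on an independent random vector, which is left unchanged by the operators and averaged over in all norms. Write $Dh=h(V_\theta)-h(V_0)$. The proof combines the rotation argument of Maurey and Pisier (Pisier, 1986) with a dyadic decomposition of the kind used in Littlewood–Paley theory (Stein, 1970).

**Lemma 2.** *Let $0<\theta\le\pi/2$, $0<M\le1$ and $|h|\le1$. If $\|(Q_a-Q_{a+\theta})h\|_1\le M$ for all real $a$, then $\|Dh\|_1\le CM\log(e/M)$.*

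*Proof.* First consider a function $u$ with $|u|\le2$ and an angle $a\in(0,\pi/2]$. The derivative of $V_s$ in $s$ is standard normal and independent of $V_s$. Integrating over $s\in[0,\theta]$ therefore gives $\|DQ_au\|_1\le\theta\|(Q_au)'\|_1$. Moreover,
$$
(Q_au)'(v)=\cot a\;E\{Yu(v\cos a+Y\sin a)\}.
$$
Put $\tilde V=V_0\cos a+Y\sin a$. Then $Y=\tilde V\sin a+\tilde Y\cos a$, with $\tilde Y$ standard normal and independent of $\tilde V$. Hence
$$
\|(Q_au)'\|_1\le\|u\|_1/\sin a+E|\tilde Vu(\tilde V)|.
$$
Let $R=\{2\log(1/M)\}^{1/2}$, so that $E\{|\tilde V|I(|\tilde V|>R)\}\le M$. Splitting the last expectation at $|\tilde V|=R$ gives
$$
\|DQ_au\|_1\le(\theta/\sin a+\theta R)\|u\|_1+2\theta M.\tag{S1}
$$

Next choose the integer $J\ge0$ with $\pi/4<2^J\theta\le\pi/2$. Put $A_j=Q_{2^j\theta}$ and $\bar h=Q_{\pi/2}h$, which does not depend on $v$. Define
$$
u_j=(A_j-A_{j+1})h\quad(0\le j<J),\qquad u_J=A_Jh-\bar h.
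$$
The operators commute, so
$$
h=(I+A_0)(I-A_0)h+\sum_{j<J}(A_j+A_{j+1})u_j+A_Ju_J+\bar h.\tag{S2}
$$

Telescoping the hypothesis gives $\|u_j\|_1\le2^jM$ for $j<J$. For $u_J$, let $k=\lfloor\pi/(2\theta)\rfloor<2^{J+1}$ and $a_0=\pi/2-k\theta\in[0,\theta)$. Telescoping gives $\|Q_{a_0}h-\bar h\|_1\le kM$. Also $u_J=P_\rho(Q_{a_0}h-\bar h)$ with $\rho=\cos(2^J\theta)/\cos a_0\in[0,1]$. Thus, for all $j\le J$,
$$
|u_j|\le2,\qquad\|u_j\|_1\le2\min(2^jM,1).
$$

Apply $D$ to (S2). The first term contributes at most $4M$, and $D\bar h=0$. For the other terms use (S1), noting that $\theta/\sin a\le2^{1-j}$ when $2^j\theta\le a\le\pi/2$. We obtain
$$
\|Dh\|_1\le4M+C\sum_{j=0}^J\big\{\min(M,2^{-j})+2^j\theta RM+\theta M\big\}.
$$
The first summands add up to at most $CM\log(e/M)$. The others add up to at most $C(R+1)M$, because $(J+1)\theta\le2^J\theta\le\pi/2$. ∎

## S2. Proofs of Theorems 1–4

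### S2.1. Proof of Theorem 1

Let $\psi=f-g$. Choose a threshold $\ell$ and a function $h$ with values in $[0,1]$ such that $h=1$ on $\{\psi>\ell\}$, $h=0$ on $\{\psi<\ell\}$, and $Eh(V_T)=q$. By C2, both $\delta_T=h(V_T)$ and $\delta_N=h(V_N)$ have supply $q$, and
$$
\delta_0=I(V_T>V_N)+\tfrac12I(V_T=V_N)
$$
has supply $1/2$.

For $x\ge y$, put
$$
A=f(x)-g(y)-\ell,\qquad B=f(y)-g(x)-\ell,\qquad H=\{h(x)+h(y)\}/2.
$$
By C1, both $\psi(x)-\ell$ and $\psi(y)-\ell$ lie in $[B,A]$. Their sum is $A+B$. We claim that
$$
A_++B_+\le\tfrac12(A-B)+(A+B)H.\tag{S3}
$$
If $B>0$, then $H=1$. If $A<0$, then $H=0$. In both cases (S3) reduces to $A\ge B$. If $B\le0\le A$, then (S3) is equivalent to $(A+B)(H-\frac12)\ge0$. When $A+B>0$, at least one of $\psi(x),\psi(y)$ exceeds $\ell$, so $H\ge1/2$. When $A+B<0$, we have $H\le1/2$ in the same way. This proves (S3).

View
$$
L(V_T,V_N)=(b-\ell)_+-(b-\ell)\big\{\delta_0-\tfrac12+\tfrac12(\delta_T+\delta_N)\big\}
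$$
as a function of the two indices. Inequality (S3) says that $L(x,y)+L(y,x)\le0$. By C2, $EL\le0$, that is,
$$
E(b-\ell)_+-q(Eb-\ell)\le G(\delta_0)+\tfrac12\{G(\delta_T)+G(\delta_N)\}.
$$
Every rule with supply $q$ has $G(\delta)=E\{(b-\ell)\delta\}-q(Eb-\ell)$, which is at most the left side.

Finally, $q+2q_*(\delta_0-\frac12)$ is a rule with supply $q$. It depends only on $V_T-V_N$ and has gain $2q_*G(\delta_0)$. This proves (4). The coefficients in (4) sum to $(1+2q_*)/(2q_*)$, which gives the second claim. ∎

### S2.2. Proof of Theorem 2

Let $X=(V,U)$, where $V$ is standard normal and $U$ is independent of $V$, with a symmetric density and a finite mean. Let $u_q$ be an upper $q$-quantile of $U$, and put
$$
\mu=EU_+,\qquad\lambda=E\{UI(U>u_q)\}.
$$
The indices $V_T=V+\theta U$ and $V_N=V-\theta U$ satisfy C2. We show that, over $\theta>0$ and bounded, smooth, strictly increasing links,
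$$
\inf\frac{G_1(q)}{G^*(q)}\le\frac\lambda{\lambda+\mu}.\tag{S4}
$$
If $|U|$ is uniform on $[1,1+\eta]$, then $\lambda/\mu\to2q_*$ as $\eta\to0$. If $U$ is standard normal, then $\lambda/\mu=e^{-z_q^2/2}$. Hence (S4) and Theorem 1 imply the theorem.

*Step 1: linearization.* Let $\varphi\ge0$ and $\psi$ be smooth with compact support. For $\eta>0$, set
$$
g(v)=\int_{-\infty}^v\varphi(y)\,dy+\eta\Phi(v),\qquad f=g+2\theta\psi.
$$
Both links are bounded and smooth, and both are strictly increasing for small $\theta$. By dominated convergence, $b/(2\theta)\to g'(V)U+\psi(V)$ in $L^1$ as $\theta\to0$. Now let $\eta\to0$ and use the density of smooth functions in $L^1$. It follows that every function
$$
b_0=\varphi(V)U+\psi(V),
$$
with $\varphi\ge0$ and $\psi$ bounded and measurable, is an $L^1$ limit of positive multiples of admissible benefits. Gains are Lipschitz in $L^1$, so it suffices to prove (S4) for such $b_0$.

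*Step 2: construction.* Fix a small $\varepsilon>0$, put $\omega=q_*/4$, and define two 1-periodic functions by their values on $[0,1)$:
$$
\chi_0=\omega^{-1}I_{[0,\omega)},\qquad\chi_1=\omega^{-1}\big(I_{[\omega,2\omega)}-I_{[2\omega,3\omega)}\big).
$$
Partition the line into $K\ge6\mu/\varepsilon$ intervals $J_1,\dots,J_K$ of equal normal probability. For frequencies $N_1,\dots,N_K$, let
$$
r_k=I(V\in J_k)\{\chi_0(N_kV)-1\}U,\qquad s_k=\lambda I(V\in J_k)\chi_1(N_kV).
$$
Put $s=\sum_ks_k$ and $b_0=U+\sum_kr_k+s$. On $\{V\in J_k\}$ we have $b_0=\chi_0(N_kV)U+\lambda\chi_1(N_kV)$, so $b_0$ has the required form.

Given $V\in J_k$, the fractional part of $NV$ becomes uniform as $N\to\infty$. The supports of $\chi_0$ and $\chi_1$ are disjoint. Hence there is $N_0$ such that, whenever all $N_k\ge N_0$,
$$
\|r_k\|_1\le\varepsilon,\quad|Es|\le\varepsilon,\quad Es_+\le\lambda+\varepsilon,\quad E(b_0)_+\ge\lambda+\mu-\varepsilon,\quad{\rm pr}(b_0\ne0)\le q_*.
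$$
By the last inequality, some rule with supply $q$ equals one on $\{b_0>0\}$ and zero on $\{b_0<0\}$. Since $Eb_0=Es$, it follows that
$$
G^*(q)\ge\lambda+\mu-2\varepsilon.\tag{S5}
$$

*Step 3: separation of scales.* If $\nu_1=0$, conditioning on $\Pi_\nu X$ means conditioning on $V$, so $\|U\|_\nu=\|r_k\|_\nu=0$. By Lemma 1(a), choose $\eta_0>0$ such that $\|U\|_\nu\le\varepsilon$ for $|\nu_1|\le\eta_0$. For $k=1,\dots,K$ in turn, use Lemma 1(b) to choose $N_k\ge N_0$ with
$$
\|r_k\|_\nu+\|s_k\|_\nu\le\varepsilon/K\quad\text{for }|\nu_1|\ge\eta_{k-1}.
$$
Then use Lemma 1(a) to choose $\eta_k\in(0,\eta_{k-1})$ with
$$
\|r_k\|_\nu\le\varepsilon/K\quad\text{for }|\nu_1|\le\eta_k.
$$

Every single-index rule $\delta$ is a function of $\Pi_\nu X$ for some $\nu$. A summand $r$ of $b_0$ contributes $E\{r(\delta-q)\}\le\|r\|_\nu$ to its gain. There are two cases.

* Suppose $|\nu_1|\ge\eta_0$. The term $U$ contributes at most $\lambda$, its optimal gain at supply $q$. All other terms together contribute at most $\varepsilon$.
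* Suppose $|\nu_1|<\eta_0$. The term $U$ contributes at most $\varepsilon$, and $s$ contributes at most $Es_++|Es|\le\lambda+2\varepsilon$. At most one $k$ has $\eta_k<|\nu_1|<\eta_{k-1}$, and that $r_k$ contributes at most $\|r_k\|_1\le\varepsilon$. The remaining $r_k$ contribute at most $\varepsilon$ in total.

Thus $G_1(q)\le\lambda+5\varepsilon$. Combining this with (S5) and letting $\varepsilon\to0$ proves (S4). ∎

### S2.3. Proof of Theorem 3

We may take $X$ to be standard normal and, under C4, $\tau=1$.

*Preliminaries for (i) and (iii).* Center $f$ and $g$, so that $Eb=0$. Choose principal vectors for the two index spaces, with principal angles $\theta_1,\dots,\theta_d\in[0,\pi/2]$. Then
$$
V_{N,i}=Z_i,\qquad V_{T,i}=Z_i\cos\theta_i+Z_i'\sin\theta_i.
$$
Here the $Z_i$, together with the $Z_i'$ for which $\theta_i>0$, are independent standard normal linear functions of $X$.

For $\alpha\in\mathbb R^d$, with $\alpha_i=0$ whenever $\theta_i=0$, define $d$ shared indices by
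$$
V(\alpha)_i=Z_i\cos\alpha_i+Z_i'\sin\alpha_i.
$$
Let $Q_\alpha$ apply $Q_{\alpha_i}$ in each coordinate $i$, and write $\theta=(\theta_1,\dots,\theta_d)$. Then
$$
E\{b\mid V(\alpha)\}=(Q_{\alpha-\theta}f-Q_\alpha g)\{V(\alpha)\}.
$$
Let $M$ be the supremum of $\|E(b\mid\beta^{\rm T}X)\|_1$ over $\beta\in\mathbb R^{p\times d}$. The choices $\alpha$ and $\theta-\alpha$ give
$$
\|Q_{\alpha-\theta}f-Q_\alpha g\|_1\le M,\qquad\|Q_\alpha f-Q_{\alpha-\theta}g\|_1\le M.
$$
Put $S=(f+g)/2$ and $\psi=(f-g)/2$. Adding and subtracting the two functions yields
$$
\|(Q_\alpha+Q_{\alpha-\theta})\psi\|_1\le M,\qquad\|(Q_\alpha-Q_{\alpha-\theta})S\|_1\le M.\tag{S6}
$$
In particular, with $\alpha=0$ and $P=Q_\theta$,
$$
\|(I+P)\psi\|_1\le M,\qquad\|S-PS\|_1\le M.\tag{S7}
$$

We have $b=\psi(V_T)+\psi(V_N)+S(V_T)-S(V_N)$. Let $D_i$ be the difference operator of Lemma 2 in coordinate $i$, with angle $\theta_i$. Replace $S$ by $PS$, and change $V_N$ into $V_T$ one coordinate at a time. Since the pairs $(V_{T,i},V_{N,i})$ are independent across $i$,
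$$
\|b\|_1\le2\|\psi\|_1+2M+\sum_{i:\theta_i>0}\|D_iPS\|_1.\tag{S8}
$$

Finally, let $H_i$ apply $Q_{\theta_j/2}$ in every coordinate $j\ne i$. Because $0\le\cos\theta_j\le\cos(\theta_j/2)$, we can write $P=K_iH_i$, where $K_i$ is again a product of Mehler operators.

*Proof of (i).* Here $|S|\le1$, $|\psi|\le1$ and $M\le\|b\|_1\le1$. The argument below also applies with any larger number in $(0,1]$ in place of $M$, so we may assume $M>0$.

The operator $A=(I-P)/2$ has norm at most $1$ in $L^1$ and at most $1/2$ in $L^2$. Use (S7) and the identity
$$
\psi=\sum_{j<k}A^j(I-A)\psi+A^k\psi
$$
with $k=\lceil\log_2(1/M)\rceil$. This gives
$$
\|\psi\|_1\le kM/2+2^{-k}\le CM\log(e/M).
$$

Next fix $i$ with $\theta_i>0$. In (S6), take $\alpha_i=-a$ and $\alpha_j=\theta_j/2$ for $j\ne i$. Then $\|(Q_a-Q_{a+\theta_i})H_iS\|_1\le M$ for all real $a$, where the difference acts in coordinate $i$. Applying $K_i$ gives the same bound with $PS$ in place of $H_iS$. By Lemma 2, $\|D_iPS\|_1\le CM\log(e/M)$.

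Now (3) and (S8) give
$$
G^*(q)\le CdM\log(e/M).
$$
Since $M\log(e/M)\le2\sqrt M$, this implies $M\ge c\{G^*(q)/d\}^2$. Hence $\log(e/M)$ is at most $\log\{e/G^*(q)\}$ times a constant depending on $d$. Substituting this into the display, and using $G_d(q)\ge q_*M/2$ from (3), proves (i).

*Proof of (ii).* First let $d=1$ and $p=2$. In the notation of Section S1.2, take $V_T=V_\theta$ and $V_N=V_0$. Put $\Lambda=\log(1/\theta)$ and
$$
F_t(v)=e^{-v^2/(2t^2)},\qquad f=g=f_1=\frac1\Lambda\int_\theta^1F_t\,\frac{dt}t.
$$
This link is smooth and unimodal, with values in $[0,1]$. The benefit $b_1=f_1(V_\theta)-f_1(V_0)$ has mean zero.

Let $\phi_y$ be the centered normal density with variance $y$, and put $s^2=t^2/(1+t^2)$. Then $F_t\phi_1=s\phi_{s^2}$. By the symmetry of $Q_a$,
$$
(Q_aF_t)\phi_1=s\phi_{y(a)},\qquad y(a)=s^2\cos^2a+\sin^2a.
$$
For $t\le1$ we have $y(a)\ge(t^2+\sin^2a)/2$ and $|y'(a)|\le2|\sin a|$. Also $\int|\partial_y\phi_y(v)|\,dv\le1/y$. Therefore, for every $a$,
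$$
\|\partial_aQ_af_1\|_1\le\frac1\Lambda\int_\theta^1\frac{4|\sin a|}{t^2+\sin^2a}\,dt\le\frac{2\pi}\Lambda.
$$
Every nonzero index is a multiple of some $V_a$, and
$$
\|E(b_1\mid V_a)\|_1=\|(Q_{a-\theta}-Q_a)f_1\|_1\le M_1:=2\pi\theta/\Lambda.\tag{S9}
$$

All the $F_t$ decrease in $|v|$, so the differences $F_t(V_\theta)-F_t(V_0)$ have a common sign. Hence
$$
\|b_1\|_1=\frac1\Lambda\int_\theta^1E|F_t(V_\theta)-F_t(V_0)|\,\frac{dt}t.
$$
Write $V_\theta$ and $V_0$ as $V\cos(\theta/2)\pm U\sin(\theta/2)$, with $V,U$ independent standard normal variables. For $\theta\le t\le1$, the event
$$
\{t\le V\cos(\theta/2)\le2t,\ \ 1/2\le U\le1\}
$$
has probability at least $ct$. On this event, $V_\theta$ and $V_0$ differ by at least $\sin(\theta/2)$, and both lie in $[t/2,5t/2]$, where $-F_t'\ge c/t$. Each expectation in the integral is thus at least $c\theta$, and
$$
\|b_1\|_1\ge c\theta.\tag{S10}
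$$
By (3), the bounds (S9) and (S10) prove (ii) for $d=1$.

For $d>1$, append an independent standard normal vector $Z\in\mathbb R^{d-1}$, and include it among the indices of both groups. Partition $\mathbb R^{d-1}$ into $K\ge1/M_1$ sets $J_k$ of equal probability. Let $\chi(z)=\cos(N_k|z|^2)$ on $J_k$, and put
$$
f(v,z)=g(v,z)=\{1+\chi(z)f_1(v)\}/2.
$$
Then $b=\sum_kr_k$ has mean zero, where $r_k=I(Z\in J_k)\chi(Z)b_1/2$. We have $\|r_k\|_1\le1/(2K)$. By (S9), $\|r_k\|_\nu\le M_1/(2K)$ when $\nu_Z=0$.

Starting from $\eta_0=1$, use Lemma 1(c) and then Lemma 1(a) to choose successively $N_k$ and $\eta_k\in(0,\eta_{k-1})$ such that
$$
\|r_k\|_\nu\le M_1/K\quad\text{unless }\eta_k<|\nu_Z|<\eta_{k-1}.
$$
The average of $|\cos|$ is $2/\pi$, so the $N_k$ can also be taken large enough that $E|\chi(Z)|\ge1/2$. For each $\nu$ at most one $k$ is exceptional. Hence $\|b\|_\nu\le2M_1$ for all $\nu$, while $\|b\|_1\ge\|b_1\|_1/4$. Any $d$ indices in $\mathbb R^{d+1}$ are functions of some $\Pi_\nu X$. Thus (3) and (S10) complete the proof of (ii).

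*Proof of (iii).* If all $\theta_i$ vanish, then $G_d=G^*$ and there is nothing to prove. Otherwise define $M'\ge M$ in the same way as $M$, but with $d+1$ indices. Fix $i$ with $\theta_i>0$, and let $Y=\{V(\theta/2)_j\}_{j\ne i}$. Conditioning on the $d+1$ indices $(V_{T,i},V_{N,i},Y)$ gives
$$
\|H_if(V_{T,i},Y)-H_ig(V_{N,i},Y)\|_1\le M'.
$$
The pair $(V_{T,i},V_{N,i})$ is exchangeable and independent of $Y$. The antisymmetric and symmetric parts of this function therefore satisfy
$$
\|D_iH_iS\|_1\le M',\qquad\|H_i\psi(V_{T,i},Y)+H_i\psi(V_{N,i},Y)\|_1\le M'.\tag{S11}
$$

Mehler operators do not increase $\|D_ih\|_1$. This is clear in coordinates other than $i$. In coordinate $i$, add $\sqrt{1-\rho^2}$ times an independent copy of the pair to $\rho(V_{T,i},V_{N,i})$. The law of the pair is unchanged, and Jensen's inequality gives the claim. Hence $\|D_iPS\|_1\le M'$.

Now take three standard normal variables with all correlations equal to $\cos\theta_i\ge0$, independent of $Y$. Let $u_1,u_2,u_3$ be the values of $H_i\psi(\cdot,Y)$ at these variables. Since
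$$
2u_1=(u_1+u_2)+(u_1+u_3)-(u_2+u_3),
$$
(S11) gives $\|P\psi\|_1\le\|H_i\psi\|_1\le3M'/2$. By (S7), $\|\psi\|_1\le5M'/2$. Then (S8) yields $\|b\|_1\le(d+7)M'$, and (3) proves (iii). ∎

### S2.4. Proof of Theorem 4

Fix a unit vector $\beta$. In each group $a\in\{T,N\}$, the expected log-likelihood is maximized by the true conditional density of the lifetime given $\beta^{\rm T}X$. Under that density, $\Phi^{-1}(T)$ is normal with variance $1+\sigma^2-(\beta^{\rm T}\beta_a)^2$. Up to an additive constant, the profiled expected log-likelihood is therefore
$$
-\tfrac14\log\prod_{a\in\{T,N\}}\{1+\sigma^2-(\beta^{\rm T}\beta_a)^2\}.
$$
A maximizer must lie in the plane spanned by $\beta_T$ and $\beta_N$, so write $\beta=(\cos\alpha,\sin\alpha,0,\dots,0)^{\rm T}$. With $A=1+2\sigma^2$ and $x=\cos2\alpha$, four times the product equals
$$
\{A-\cos(2\alpha-\theta)\}\{A-\cos(2\alpha+\theta)\}=x^2-2Ax\cos\theta+A^2-\sin^2\theta.
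$$
This is strictly decreasing on $[-1,1]$, because $A\cos\theta\ge1$. Hence the maximizers are $\pm\beta^\circ$.

Write $X_l=(X_2,\dots,X_p)^{\rm T}$, and let $\lambda_a(t,v)$ be the hazard in group $a$ given $X_1=v$. Since $\lambda=(\partial_tm+1)/m$, the weight in the efficient equation of Zhao et al. (2023) is $\partial_v\log\lambda$. At $\beta^\circ$, the population equation is thus the average over the two groups of
$$
E_a\Big[\partial_v\log\lambda_a(T,X_1)\,\big\{X_l-E_a(X_l\mid X_1,T\ge t)|_{t=T}\big\}\Big].
$$
These expectations are finite, because both factors grow at most linearly in normal variables. The reflection $X_l\mapsto-X_l$ maps the law of $(X,T)$ in one group to its law in the other. Hence $\lambda_T=\lambda_N$, and the two terms cancel.

The same reflection preserves the law of $X$ and changes the sign of $b$. Thus $E(b\mid X_1)=0$ and $G(q;\beta^\circ)=0$.

On the other hand, $b$ has the sign of $X_2$, which is a positive multiple of $V_T-V_N$. So $I(X_2>0)$ is optimal at $q=1/2$, and its gain is
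$$
\tfrac12E(b\,{\rm sgn}X_2)=E\{f(V_T)\,{\rm sgn}X_2\}=\tfrac12E\big\{{\rm sgn}(V_T+\sqrt{1+\sigma^2}\,\epsilon)\,{\rm sgn}X_2\big\}.
$$
The two normal variables on the right have correlation $\rho=\sin(\theta/2)/\sqrt{2+\sigma^2}$. By Sheppard's formula, the expected product of their signs is $(2/\pi)\arcsin\rho$. ∎

## S3. Removal of the symmetry assumption

*Proof of Proposition 1.* In Study 2, $b=\eta U$. Hence
$$
G^*(q)=\eta E\{UI(U>1-2q)\}=\eta q(1-q).
$$

For a unit vector $(a_1,a_2)$, the index equals $Y-a_2\eta U$, where $Y=a_1V+a_2V^2$ is independent of $U$. Let $p_Y$ be the density of $Y$. The gain of a rule $h(Y-a_2\eta U)$ is
$$
\eta E[U\{h(Y-a_2\eta U)-h(Y)\}]\le\eta\sup_{|t|\le\eta}\int|p_Y(y+t)-p_Y(y)|\,dy.
$$

Every interval of length $\eta$ contains $Y$ with probability at most $C\sqrt\eta$. Indeed, if $|a_2|\ge1/8$, the quadratic has second derivative at least $1/4$ in absolute value. Otherwise, its first derivative exceeds $1/4$ in absolute value on $[1,2]$.

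The density $p_Y$ is a sum of at most two nonnegative functions, each monotone on an interval and zero outside it. Shifting such a function by $t$ changes it in $L^1$ by at most twice its largest integral over an interval of length $|t|$. The last integral in the display is therefore at most $C\sqrt\eta$, uniformly in $(a_1,a_2)$. Thus $G_1(q)\le C\eta^{3/2}$. ∎
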